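# Shapes of high excursion components of isotropic Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean density $\nu_M(u)$ of the components of $\{X\ge u\}$ that have a prescribed isotopy type $M$, where $X$ is an isotropic Gaussian random field on $\mathbb R^N$, $N\ge2$. Suppose that the spectral density has upper and lower bounds of the form $Ce^{-c|\xi|^a}$ with $a>1$. We prove that, for $u$ large enough depending on $M$, the quantity $-\log\nu_M(u)$ is comparable to $\operatorname{ord}(M)^{N(1-1/a)}u^2$, with constants independent of $M$. Here $\operatorname{ord}(M)$ is the least $m$ such that, after an isotopy, no vertical line meets $\partial M$ more than $m$ times, counted with multiplicity. In $\mathbb R^3$, the coefficient of $u^2$ is therefore bounded over all knots and over all diffeomorphism types, but unbounded over isotopy types. For nested components of the Bargmann–Fock field, we find its sharp asymptotics as the depth tends to infinity.

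## 1 Introduction

Let $X=\{X(t),\,t\in\mathbb R^N\}$, $N\ge2$, be a smooth isotropic Gaussian random field, and let $A_u=\{X\ge u\}$. When $u$ is large, a typical component of $A_u$ is a small ball around one local maximum. This paper concerns the other components, which may have holes, be knotted, or surround one another. We ask:

*How rare are the components of $A_u$ with a given shape, and which feature of the shape decides this?*

The usual approach to such questions in random topology is through critical points. Azaïs and Delmas [2] computed the mean number of critical points of each index and studied their correlations. Marriott, Qi and Shen [12] showed, under conditions on the covariance, that two close critical points above a high threshold are predominantly a local maximum and a saddle point of index $N-1$. Their closing discussion of components with several critical points is our starting point. Gayet [7] proved by Morse theory that most high components are balls, whereas at level zero Sarnak and Wigman [14] found, for band-limited fields, that all topological types and nestings occur with positive frequency. The closest work on rare shapes is that of Adler and Samorodnitsky [1], who studied large deviations for a field that is high on a round sphere and lower inside it. Thoppe and Krishnan [15] obtained asymptotics for the Betti numbers of a lattice model.

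We show that the rarity of a shape is governed by its *order*, the smallest bound that an isotopy can achieve on the number of intersections of its boundary with vertical lines. Suppose that the spectral density has two-sided bounds of the form $Ce^{-c|\xi|^a}$, $a>1$, and let $1/a+1/b=1$. Then, for every shape $M$ and all $u\ge u_0(M)$,
$$\exp\big(-C\operatorname{ord}(M)^{N/b}u^2\big)\le\nu_M(u)\le\exp\big(-c\operatorname{ord}(M)^{N/b}u^2\big),$$
with $c,C>0$ depending only on the field. The same holds with $b=1$ for bounded, compactly supported spectral densities that are bounded below near the origin.

Very complicated shapes can have small order. For the Bargmann–Fock field on $\mathbb R^3$, solid tori of *every* knot type have density at least $\exp(-(105/32+o(1))u^2)$. On the other hand, we construct connected shapes in $\mathbb R^3$ of arbitrarily large order. We do not prove that $u^{-2}\log\nu_M(u)$ converges. Our two bounds match asymptotically for deep nests of the Bargmann–Fock field, and in general differ by a constant factor.

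The lower bound on $\nu_M$ perturbs a multiple sphere, a familiar device in real algebraic geometry. The upper bound adapts an idea from Guth's width-volume inequality [8], where parallel planes are bent around the skeleton of a grid. We need an analytic form of this bending that keeps track of intersection multiplicities. The order is a variant of the classical geometric order [9].

Section 2 fixes the setting, and Section 3 discusses the order. Section 4 proves the lower bound on $\nu_M$. Section 5 proves the upper bound, the result on nests and two corollaries. The topological examples are verified in the appendices.

## 2 Basic Settings and Notations

We write $|\cdot|$ for the Euclidean norm and $t=(y,s)\in\mathbb R^{N-1}\times\mathbb R$. The lines $\{y\}\times\mathbb R$ are called vertical. Zeros of functions of one variable are always counted with multiplicity. The positive constants $c,C$ may change from line to line and depend only on the law of $X$.

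**Definition 2.1.** A centered, stationary, isotropic Gaussian field $X$ with unit variance is **admissible** if its covariance is
$$R(t)=\int e^{it\cdot\xi}p(\xi)\,d\xi,$$
where $p$ has finite moments of all orders and is bounded below by a positive constant near the origin. An admissible field is **of class $b$** if one of the following holds:

1. $b>1$ and $ce^{-C|\xi|^a}\le p(\xi)\le Ce^{-c|\xi|^a}$, where $1/a+1/b=1$;
2. $b=1$ and $p$ is bounded and compactly supported.

The Bargmann–Fock field, with $R(t)=e^{-|t|^2/2}$, is of class $2$. An admissible field is almost surely smooth, and a field of class $b$ almost surely extends to an entire function on $\mathbb C^N$.

The Cameron–Martin space $\mathcal H$ consists of the real functions
$$f(t)=\int e^{it\cdot\xi}\varphi(\xi)p(\xi)\,d\xi,\qquad \|f\|^2:=\int|\varphi|^2p\,d\xi<\infty. \tag{1}$$
Each $f\in\mathcal H$ satisfies $|f|\le\|f\|$ and tends to $0$ at infinity. We use two known results.

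**Lemma 2.2** (Section 4.9, [3]). *Regard $X$ as a random element of $C^\infty(\mathbb R^N)$ or, if it is of class $b$, of the space of real entire functions with locally uniform convergence on $\mathbb C^N$. For $G$ open and $F$ closed,*
$$\liminf_{u\to\infty}\frac{2}{u^2}\log P(X/u\in G)\ge-\inf_{G\cap\mathcal H}\|f\|^2,\qquad \limsup_{u\to\infty}\frac{2}{u^2}\log P(X/u\in F)\le-\inf_{F\cap\mathcal H}\|f\|^2 .$$

**Lemma 2.3** (Theorem 1.2, [6]). *If a smooth Gaussian field has non-degenerate jets of every order at every point, then its number of critical points in a compact set has finite moments of all orders.*

Lemma 2.3 applies to admissible fields, because $p$ is positive on an open set.

A **domain** is a non-empty compact smooth $N$-dimensional submanifold of $\mathbb R^N$ with boundary. A **copy** of a domain $M$ is its image under a smooth ambient isotopy. A **defining function** of $M$ is a smooth $\varrho$ with regular value $0$ and $M=\{\varrho\le0\}$. Let $D$ be a closed ball or box containing $M$ in its interior. We use two standard consequences of isotopy extension:

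- An orientation-preserving embedding $D\to\mathbb R^N$ maps $M$ to a copy of $M$.
- If $\tilde\varrho$ is smooth and close enough to $\varrho$ in $C^1(D)$, then $\{\tilde\varrho\le0\}\cap D$ is a copy of $M$ in the interior of $D$.

A compact set *surrounds* everything that lies in the bounded components of its complement.

**Definition 2.4.** A **shape** is a domain in which one component surrounds all the others. A bounded component of $A_u$ has **type $M$** if, together with some (possibly none) of the components that it surrounds, it forms a copy of the shape $M$.

For connected $M$, this just says that the component is isotopic to $M$. By Bulinskaya's lemma, a fixed $u$ is almost surely a regular value of $X$. Mark each bounded component of $A_u$ by its highest point, breaking ties lexicographically. Let $\nu_M(u)$ be the expected number of components of type $M$ with mark in $[0,1]^N$. The lower and upper **costs** of $M$ are
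$$\underline I(M):=\liminf_{u\to\infty}\frac{-2\log\nu_M(u)}{u^2},\qquad \overline I(M):=\limsup_{u\to\infty}\frac{-2\log\nu_M(u)}{u^2}.$$

Finally, let $\mu$ be the law of $|\xi|^2$ under $p(\xi)d\xi$. For $m\ge1$, put
$$\kappa_m:=\max\Big\{q(0)^2:\ q\text{ a real polynomial},\ \deg q<m,\ \int q^2d\mu\le1\Big\}.$$
This is the sum of the squares at $0$ of the first $m$ orthonormal polynomials of $\mu$. For the Bargmann–Fock field these are Laguerre polynomials, and
$$\kappa_m=\sum_{j<m}\binom{j+N/2-1}{j}=\frac{\Gamma(m+N/2)}{\Gamma(m)\,\Gamma(1+N/2)}\sim\frac{m^{N/2}}{\Gamma(1+N/2)}. \tag{2}$$

## 3 The Order of a Shape

### 3.1 General Properties

We say that a line meets $\partial M$ exactly $k$ times if a defining function of $M$ has $k$ zeros on it. The **order** $\operatorname{ord}(M)$ of a domain $M$ is the least $m$ such that the boundary of some copy of $M$ meets every vertical line at most $m$ times. It is finite, since a defining function can be approximated in $C^1$ by polynomials. It is even, since a defining function is positive at both ends of a line.

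**Lemma 3.1.** *Let $g_k\to g$ in $C^\infty(J)$, where $J$ is a compact interval. If $g$ has $m<\infty$ zeros in $J$, then $g_k$ has at most $m$ zeros in $J$ for large $k$.*

*Proof.* Near a zero of $g$ of order $j$, the derivative $g_k^{(j)}$ does not vanish for large $k$. By Rolle's theorem, $g_k$ has at most $j$ zeros there. Elsewhere it has none. ∎

**Lemma 3.2.** *Let $m$ be even, and suppose that the boundary of a domain $M$ meets every vertical line at most $m$ times. Then $M$ has a defining function*
$$P(y,s)=s^m+\sum_{j<m}a_j(y)s^j,\qquad a_j\in C^\infty(\mathbb R^{N-1}).$$

*Proof.* Let $\varrho$ be a defining function. Fix $y_0$, and let $s_i$ be the zeros of $\varrho(y_0,\cdot)$, with orders $m_i$. By the Malgrange preparation theorem [11], near $(y_0,s_i)$ the function $\varrho$ is a nonvanishing smooth multiple of a monic polynomial $P_i$ in $s$ with smooth coefficients, where $P_i(y_0,s)=(s-s_i)^{m_i}$.

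The sum $\sum m_i$ is even. If $U$ is a small ball around $y_0$, then
$$(1+s^2)^{(m-\sum m_i)/2}\prod_iP_i(y,s)$$
is a nonvanishing smooth multiple of $\varrho$ on $U\times\mathbb R$. The multiplier is positive, as one sees for large $s$. Gluing these monic polynomials with a partition of unity in $y$ gives $P$. ∎

### 3.2 Shapes of Small and Large Order

The **depth** of $M$ is the largest number of components of $\partial M$ surrounding a single point. Clearly $\operatorname{ord}(M)\ge2\operatorname{depth}(M)$. Equality holds for the **nest**
$$M_n:=\Big\{t:\prod_{j=1}^n(|t|^2-j)\le0\Big\}.$$

**Proposition 3.3.**

1. *If $N=2$, then $\operatorname{ord}(M)=2\operatorname{depth}(M)$ for every domain $M$.*
2. *A tubular neighborhood of a closed submanifold of $\mathbb R^N$ of codimension $d\ge2$ has order at most $2\lfloor(N-1)/(d-1)\rfloor$.*
3. *Every handlebody in $\mathbb R^3$, however knotted, has order at most $4$.*
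4. *Every connected domain in $\mathbb R^3$ is diffeomorphic to a domain of order at most $6$.*

*Proof.* See Appendix A. ∎

A connected domain has depth at most $2$, but its order can still be large.

**Proposition 3.4.** *For every $n$ there is a connected domain in $\mathbb R^3$ of order at least $2n$.*

*Proof.* See Appendix B. ∎

## 4 Asymptotic Behavior as $u\to\infty$

### 4.1 Main Result 1

**Theorem 4.1.** *Let $X$ be admissible. Then every shape $M$ satisfies*
$$\overline I(M)\le\kappa_{\operatorname{ord}(M)}.$$
*For nests, $\overline I(M_n)\le\kappa_n$.*

The reason is that the field need only pay for a sphere on which $X-u$ nearly vanishes to order $m$. Every shape of order $m$ can then be drawn in a thin shell around this sphere by an arbitrarily small perturbation.

### 4.2 Preparatory results for the proof of Theorem 4.1

Let $\mathcal V_m\subset\mathcal H$ be the $m$-dimensional space obtained by taking $\varphi(\xi)=q(|\xi|^2)$, $\deg q<m$, in (1). Its elements are radial, so we write $f(t)=F(|t|^2)$ with $F$ smooth on $[0,\infty)$. We have
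$$\Delta^jf(0)=(-1)^j\int q(x)x^j\,d\mu(x), \tag{3}$$
and $\Delta^jf(0)$ is a fixed positive multiple of $F^{(j)}(0)$.

**Lemma 4.2.** *The map $f\mapsto(F(0),\dots,F^{(m-1)}(0))$ is an isomorphism from $\mathcal V_m$ to $\mathbb R^m$. The preimage $f_0$ of $(1,0,\dots,0)$ satisfies $\|f_0\|^2=\kappa_m$ and $F_0^{(m)}(0)<0$.*

*Proof.* The first claim follows from (3), since the moment matrix of $\mu$ is positive definite. The polynomial $q_0$ of $f_0$ satisfies $\int q_0q\,d\mu=q(0)$ whenever $\deg q<m$. By the Cauchy–Schwarz inequality,
$$\kappa_m=\int q_0^2\,d\mu=q_0(0).$$

Moreover, $q_0$ is orthogonal in $L^2(x\,d\mu)$ to all polynomials of degree less than $m-1$. It therefore has degree $m-1$, and all its zeros are positive. Since $q_0(0)>0$, its leading coefficient $\gamma$ has sign $(-1)^{m-1}$. Now
$$\gamma\int q_0x^m\,d\mu=\int q_0^2\,x\,d\mu>0,$$
so (3) gives $\Delta^mf_0(0)<0$. ∎

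Let $B$ denote the closed unit ball.

**Lemma 4.3.** *Let $M$ be a shape of order $m$, and let $\eta>0$. There are $f\in\mathcal H$ with $\|f\|^2<\kappa_m+\eta$ and $\tau>0$ with the following property. For every smooth $g$ with $\|g-f\|_{C^1(B)}<\tau$, the set $\{g\ge1\}$ has a component of type $M$ in $B$.*

*Proof.* By Lemma 4.2 and continuity, for small $\varepsilon>0$ there is $f_\varepsilon\in\mathcal V_m$ with
$$F_\varepsilon(\varepsilon^2)=1,\qquad F_\varepsilon^{(j)}(\varepsilon^2)=0\quad(1\le j<m),$$
and $f_\varepsilon\to f_0$ as $\varepsilon\to0$. In particular $F_\varepsilon^{(m)}(\varepsilon^2)<0$ for small $\varepsilon$. Thus
$$1-f_\varepsilon(t)=(|t|^2-\varepsilon^2)^mw(t),$$
where $w$ is smooth and equals a constant $w_0>0$ on the sphere $|t|=\varepsilon$.

Choose a real radial function $\chi$ with $\chi(0)=1$, whose Fourier transform is smooth and supported in a ball on which $p$ is bounded below. By (1), the product of $\chi$ with any real polynomial belongs to $\mathcal H$. Fix $\varepsilon<1/2$ so small that $\|f_\varepsilon\|^2<\kappa_m+\eta$ and the value $\chi_0$ of $\chi$ on $|t|=\varepsilon$ is nonzero.

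Replace $M$ by a copy with a defining function $P$ as in Lemma 3.2. Let $D$ be a closed ball containing $M$ in its interior. For small $\delta>0$, define an embedding of $D$ into the interior of $B$ by
$$\Xi_\delta(y,s):=(\varepsilon^2+\delta s)^{1/2}\,\vartheta(y).$$
Here $\vartheta:\mathbb R^{N-1}\to\mathbb S^{N-1}$ is an inverse stereographic projection, oriented so that $\Xi_\delta$ preserves orientation.

For real polynomials $Q_0,\dots,Q_{m-1}$ on $\mathbb R^N$, put
$$f(t):=f_\varepsilon(t)-\chi(t)\sum_{j<m}\delta^{m-j}(|t|^2-\varepsilon^2)^jQ_j(t). \tag{4}$$
As $\delta\to0$ with the $Q_j$ fixed, we have $f\to f_\varepsilon$ in $\mathcal H$, and
$$\frac{(1-f)\circ\Xi_\delta}{w_0\delta^m}\longrightarrow s^m+\sum_{j<m}\frac{\chi_0}{w_0}\,Q_j(\varepsilon\vartheta(y))\,s^j\quad\text{in }C^1(D).$$
By polynomial approximation, we can choose the $Q_j$ to make the right side as close to $P$ in $C^1(D)$ as we wish. Then fix $\delta$ small, and finally $\tau$ small. For every $g$ as in the statement, $\{g\ge1\}\cap\Xi_\delta(D)$ is a copy of $M$ in the interior of $\Xi_\delta(D)$. It is therefore a union of components of $\{g\ge1\}$. ∎

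### 4.3 Proof of Theorem 4.1

Take $f$ and $\tau$ from Lemma 4.3. By stationarity and Lemma 2.2,
$$\operatorname{vol}(B)\,\nu_M(u)\ge P\big(\|X/u-f\|_{C^1(B)}<\tau\big)\ge\exp\Big(-\tfrac12\big(\|f\|^2+o(1)\big)u^2\Big). \tag{5}$$
Letting $\eta\to0$ proves the first claim.

For nests, apply Lemma 4.2 with $m=n$. Divided differences at the nodes $\varepsilon,2\varepsilon,\dots,n\varepsilon$ converge to Taylor coefficients at $0$. Hence for small $\varepsilon$ there is $f\in\mathcal V_n$ with $F(j\varepsilon)=1$ for $1\le j\le n$, and $f\to f_0$ as $\varepsilon\to0$.

On a fixed neighborhood of $0$ we then have $F^{(n)}<0$. By the remainder formula for interpolation, $1-F(x)$ is there a positive multiple of $\prod_j(x-j\varepsilon)$. So $\{f\ge1\}$ has a component of type $M_n$, stable under $C^1$ perturbations, and (5) applies again. ∎

**Remark 4.4.** Use $(|t|^2-\varepsilon^2)^m$ in place of $1-f_\varepsilon$ in (4), and take $\chi=1$. By Lemma 3.1 and compactness, for small $\delta$ the boundary of the resulting copy of $M$ meets *every* line at most $2m$ times. Defining the order through all lines would therefore change it by a factor of at most $2$.

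## 5 Asymptotic Behavior as $\operatorname{ord}(M)\to\infty$

We now show that, for fields of class $b$, no way of producing a shape is cheaper than that of Section 4 by more than a constant factor.

### 5.1 Main Results 2 and 3

**Theorem 5.1.** *Let $X$ be of class $b$. There are $c,C>0$, depending only on the law of $X$, such that every shape $M$ satisfies*
$$c\operatorname{ord}(M)^{N/b}\le\underline I(M)\le\overline I(M)\le C\operatorname{ord}(M)^{N/b}.$$

**Theorem 5.2.** *Let $X$ be the Bargmann–Fock field. As $n\to\infty$, we have $\underline I(M)\ge(1-o(1))\kappa_n$ uniformly over shapes $M$ of depth at least $n$. In particular,*
$$\underline I(M_n)\sim\overline I(M_n)\sim\frac{n^{N/2}}{\Gamma(1+N/2)}.$$

### 5.2 Preparatory results for the proofs of Theorems 5.1 and 5.2

Throughout this subsection $X$ is of class $b$. Call $f\in\mathcal H$ a **limit of type $M$** if there are real entire functions $f_k\to f$, locally uniformly on $\mathbb C^N$, and copies $M^k$ of $M$ inside a fixed ball, such that $f_k=1$ and $\nabla f_k\ne0$ on $\partial M^k$. Such an $f$ takes the value $1$, so $\|f\|\ge1$.

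**Lemma 5.3.** $\underline I(M)\ge\inf\{\|f\|^2: f\text{ is a limit of type }M\}$.

*Proof.* Let $\mathcal A$ be the set of real entire $g$ such that $\{g\ge1\}$ has a component of type $M$ meeting $[0,1]^N$, with $\nabla g\neq0$ on the boundary of the corresponding copy of $M$. Let $\mathcal N$ be the number of critical points of $X$ in $[0,1]^N$. Marks are critical points, so for every $q>1$,
$$\nu_M(u)\le(\mathbb E\,\mathcal N^q)^{1/q}\,P(X/u\in\overline{\mathcal A})^{1-1/q}.$$
By Lemmas 2.2 and 2.3, letting $q\to\infty$ gives $\underline I(M)\ge\inf_{\overline{\mathcal A}\cap\mathcal H}\|f\|^2$.

Now let $f_k\in\mathcal A$ converge to $f\in\mathcal H$. Choose a ball containing $[0,1]^N$ on whose boundary $f<1/2$. For large $k$ we have $f_k<1$ on this boundary, so the corresponding copy of $M$ lies in the ball. Thus $f$ is a limit of type $M$. ∎

It remains to bound the order in terms of $\|f\|$. The difficulty is that the set where $f$ is close to $1$ may be long and thin, so that some straight lines carry too many zeros of $f-1$. The next lemma lets us use only segments that start at the vertices of a grid.

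**Lemma 5.4.** *Let a closed cube be divided into $K^N$ equal cubic cells, and let $M$ be a domain in its interior. Let $g$ be a real entire function which is nonzero at all vertices of the cells, with $g=0$ and $\nabla g\ne0$ on $\partial M$. Suppose that*

- *$g$ has at most $Z_1$ zeros in total on the edges of the cells;*
- *$g$ has at most $Z_2$ zeros on each segment joining a vertex of a cell to a point of that cell.*

*Then $\operatorname{ord}(M)\le Z:=Z_1+2^N\binom N2Z_2$.*

*Proof.* We may assume that the cube is $[0,K]^N$.

*Step 1: a family of curves.* For $0<\varepsilon<1$ and $\sigma>0$, the polynomial
$$x^2-(1+\varepsilon+\sigma)x+\sigma \tag{6}$$
has one root $h=h_\varepsilon(\sigma)$ in $(0,1)$ and one root greater than $1$. Both are real analytic in $\sigma$. Since $\sigma=h+\varepsilon h/(1-h)$, the map $h_\varepsilon$ is an increasing diffeomorphism from $(0,\infty)$ to $(0,1)$, and
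$$h_\varepsilon(\sigma)\le\sigma,\qquad 1-h_\varepsilon(\sigma)\le\frac1{\sigma-1}\quad\text{if }\sigma>1. \tag{7}$$
At $\varepsilon=0$ the roots of (6) are $\sigma$ and $1$, so $h_\varepsilon(\sigma)\to\min(\sigma,1)$. If $\sigma_0\in[0,\infty]\setminus\{1\}$, the implicit function theorem shows that $h$ extends holomorphically in $(\varepsilon,\sigma)$ to a neighborhood of $(0,\sigma_0)$. For $\sigma_0=\infty$, we divide (6) by $\sigma$ and use the coordinate $1/\sigma$.

Fix rationally independent real numbers $\theta_{i,n}$, $1\le i\le N$, $1\le n\le K$. Define $\Phi_\varepsilon:\mathbb R^N\to(0,K)^N$ by
$$\Phi_\varepsilon(z)_i:=\sum_{n=1}^Kh_\varepsilon\big(e^{z_i-\theta_{i,n}/\varepsilon}\big).$$
This is an orientation-preserving diffeomorphism, so $\Phi_\varepsilon^{-1}(M)$ is a copy of $M$. A rotation makes the direction $\mathbf 1=(1,\dots,1)$ vertical. It therefore suffices to find $\varepsilon$ such that $g$ has at most $Z$ zeros along each curve
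$$x(\tau)=\Phi_\varepsilon(z+\tau\mathbf 1),\qquad\tau\in\mathbb R.$$
Suppose that there is no such $\varepsilon$. Take a sequence $\varepsilon\to0$ and, for each term, a curve with more than $Z$ zeros.

*Step 2: grouping the jumps.* Put $\tau_{i,n}=\theta_{i,n}/\varepsilon-z_i$, so that
$$x_i(\tau)=\sum_nh_\varepsilon(e^{\tau-\tau_{i,n}}).$$
We call $(i,n)$ a jump of coordinate $i$. After passing to a subsequence, all differences $\tau_{i,n}-\tau_{j,l}$ converge in $[-\infty,\infty]$. Put two jumps in the same group when this limit is finite. The groups are ordered in time.

A group contains at most one jump of each coordinate, because the $\theta_{i,n}$ are distinct. Suppose that one group contains $(i,n),(j,l)$ and another contains $(i,n'),(j,l')$, where $i\ne j$. Then
$$(\theta_{i,n}-\theta_{j,l}-\theta_{i,n'}+\theta_{j,l'})/\varepsilon$$
stays bounded, contrary to rational independence. Hence at most $\binom N2$ groups contain more than one jump.

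By (7), there is $T$ independent of $\varepsilon$ with the following property. If $|\tau-\tau_{i,n}|>T$ for all jumps, then $x(\tau)$ is so close to a vertex that $g(x(\tau))\ne0$. We thus need only count zeros within a bounded time of each group.

*Step 3: the zeros near one group.* Fix a group. Let $S$ be its set of coordinates, let $\tau_*$ be the time of one of its jumps, and put $\lambda=e^{\tau-\tau_*}$. Then $\lambda$ ranges over a fixed compact subinterval of $(0,\infty)$.

For the jump $(i,n)$ in this group, $e^{\tau_*-\tau_{i,n}}$ tends to some $\alpha_i\in(0,\infty)$. For jumps in earlier or later groups, it tends to $\infty$ or $0$, respectively. Let $v_i$ be the number of jumps of coordinate $i$ in earlier groups. The curve converges to the broken line
$$v+\sum_{i\in S}\min(\alpha_i\lambda,1)e_i,$$
where the $e_i$ are the coordinate vectors. For $J\subset S$, define
$$\ell_J(\lambda):=v+\sum_{i\in S\setminus J}e_i+\lambda\sum_{i\in J}\alpha_ie_i .$$
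The point $\ell_J(0)$ is a vertex, so $g\circ\ell_J$ is not identically zero.

Fix $\lambda_0>0$, and let
$$S_-=\{i\in S:\alpha_i\lambda_0<1\},\qquad S_0=\{i\in S:\alpha_i\lambda_0=1\}.$$
Apart from the jumps of our group with $i\in S_0$, every summand in the formula for $x$ extends holomorphically to a fixed complex neighborhood of $\lambda_0$ and converges uniformly there.

For each $i\in S_0$, allow the exceptional summand to be either root of (6). Let $G_\varepsilon(\lambda)$ be the product of the resulting $2^{|S_0|}$ values of $g$. It is symmetric in each pair of roots. Hence it is holomorphic in a fixed neighborhood of $\lambda_0$, where it converges uniformly to
$$\prod_{S_-\subset J\subset S_-\cup S_0}g(\ell_J(\lambda)). \tag{8}$$
For real $\lambda$, all factors of $G_\varepsilon$ are real analytic, and one of them is $g(x(\tau))$. By Lemma 3.1, the number of zeros of $g(x(\tau))$ in a small interval around $\lambda_0$ is eventually at most the order of vanishing of (8) at $\lambda_0$.

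Every $J$ in (8) satisfies $\alpha_i\lambda_0\le1$ for all $i\in J$, and $J=\emptyset$ contributes a nonzero constant. Cover the range of $\lambda$ by finitely many of these small intervals, with distinct centers. The group then contributes at most the total number of zeros of $g$ on the segments
$$\{\ell_J(\lambda):0\le\lambda\le\min_{i\in J}\alpha_i^{-1}\},\qquad\emptyset\ne J\subset S.$$
Each of these joins a vertex of a cell to a point of that cell, so the contribution is at most $2^NZ_2$.

If $S=\{i\}$, the only segment is the edge $[v,v+e_i]$. Different groups have different $v$, so the groups with one jump contribute at most $Z_1$ in total. The curve therefore has at most $Z$ zeros, a contradiction. ∎

**Lemma 5.5.** *Let $f\in\mathcal H$ with $\|f\|\ge1$. There is a grid $\omega+L\mathbb Z^N$ with $L\le C\|f\|^{2/N}$ such that:*

1. *$|f|\le1/2$ at all vertices;*
2. *$f-1$ has at most $CL^b$ zeros on each segment joining a vertex of a cell to a point of that cell;*
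3. *$f-1$ has at most $CL^b$ zeros in total on the edges.*

*Proof.* For a large constant $A$, define
$$f^*(x):=\sup_{z\in\mathbb C^N}|f(x+z)|e^{-A|z|^b},\qquad x\in\mathbb R^N.$$
By (1), Plancherel's theorem and Definition 2.1,
$$\int_{\mathbb R^N}|f(x+z)|^2dx\le(2\pi)^N\|f\|^2\sup_\xi p(\xi)e^{2|z||\xi|}\le Ce^{C|z|^b}\|f\|^2 .$$
The mean value inequality on unit balls of $\mathbb C^N$ gives
$$f^*(x)^2\le Ce^{2A}\int_{\mathbb C^N}|f(x+z)|^2e^{-2^{1-b}A|z|^b}dz.$$
Fixing $A$ large enough, we obtain $\int(f^*)^2\le C_0\|f\|^2$.

Let $L=\lceil(12NC_0\|f\|^2)^{1/N}\rceil$. Let $\Gamma$ be the set of integer points on the edges of $L\mathbb Z^N$. It is a union of at most $NL$ translates of $L\mathbb Z^N$. For $\omega$ uniform in $[0,L)^N$, the sums of $(f^*)^2$ over $\omega+L\mathbb Z^N$ and over $\omega+\Gamma$ have means at most $1/12$ and $L/12$, respectively. By Markov's inequality, some $\omega$ satisfies
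$$\sum_{x\in\omega+L\mathbb Z^N}f^*(x)^2\le\frac14,\qquad\sum_{x\in\omega+\Gamma}f^*(x)^2\le L. \tag{9}$$
Since $|f|\le f^*$, this proves the first claim.

Consider a segment of length at most $r$, where $r\ge1$, starting at a point $x$ with $|f(x)|\le1/2$. Apply Jensen's formula on the disc of radius $2r$ in its complex line. The number of zeros of $f-1$ on the segment is at most
$$\log_2\big(2+2f^*(x)e^{A(2r)^b}\big)\le C\big(r^b+f^*(x)^2\big). \tag{10}$$
Taking $r=\sqrt N L$ proves the second claim.

The points of $\omega+\Gamma$ divide the grid lines into closed unit intervals. Call such an interval *bad* if $|f|>1/2$ somewhere on it. At its initial point we then have $f^*\ge e^{-A}/2$, so by (9) there are at most $CL$ bad intervals.

On each grid line, merge consecutive bad intervals into maximal runs. Denote their lengths by $r_j$ and their initial points by $x_j$. By maximality, $|f(x_j)|\le1/2$. A point is the initial point of at most $N$ runs, and every zero of $f-1$ on a grid line lies in a run. By (9) and (10), the total number of these zeros is at most
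$$C\sum_j\big(r_j^b+f^*(x_j)^2\big)\le C\Big(\sum_jr_j\Big)^b+CL\le CL^b.\qquad∎$$

**Lemma 5.6.** $\kappa_m\le Cm^{N/b}$.

*Proof.* Suppose first that $b>1$. The Christoffel function estimate of Levin and Lubinsky [10] states that, for $a>1$ and $A>0$,
$$q(0)^2\le C(a,A)\,n^{1-1/a}\int_{\mathbb R}q(x)^2e^{-A|x|^a}dx$$
for all real polynomials $q$ of degree at most $n$, $n\ge1$. Choose $A$ with $\prod_ie^{-A|\xi_i|^a}\le Cp(\xi)$. For $\deg q<m$, apply the estimate to $q(|\xi|^2)$ in each variable in turn, with $n=2m$. This gives $q(0)^2\le Cm^{N/b}\int q^2d\mu$.

For $b=1$, use instead the Legendre bound $q(0)^2\le(n+1)\int_{-1}^1q^2$, rescaled to a cube on which $p$ is bounded below. ∎

### 5.3 Proof of Theorem 5.1

The upper bound follows from Theorem 4.1 and Lemma 5.6.

For the lower bound, let $f$ be a limit of type $M$, with $f_k$ and $M^k$ as in the definition. Take the grid of Lemma 5.5, and a cube made of its cells whose interior contains all the $M^k$.

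For large $k$, the function $f_k-1$ is nonzero at the vertices in this cube. By Lemma 3.1, it satisfies the third bound of Lemma 5.5 on the finitely many edges in the cube. It also satisfies the second bound in the cube. Otherwise we could choose offending segments, parametrize them by $[0,1]$, pass to a convergent subsequence, and contradict Lemma 3.1.

Lemma 5.4 with $g=f_k-1$ now gives
$$\operatorname{ord}(M)\le CL^b\le C\|f\|^{2b/N}.$$
Lemma 5.3 completes the proof. ∎

### 5.4 Proof of Theorem 5.2

By Theorem 4.1, (2) and Lemma 5.3, it suffices to prove $\|f\|^2\ge(1-o(1))\kappa_n$ for every limit $f$ of type $M$, where $\operatorname{depth}(M)\ge n$. We may assume that $\|f\|^2\le\kappa_n$. Fix $\eta\in(0,1)$. All error terms below depend only on $n$, $\eta$ and $N$.

Choose a point surrounded by $n$ components of $\partial M^k$. Every line through it contains at least $2n$ zeros of $f_k-1$ in a fixed ball. Along a subsequence these points converge, and by translation invariance we may take the limit to be $0$. By Lemma 3.1, $f-1$ has at least $2n$ zeros on every line through $0$.

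We first sharpen (10). Consider a segment $\{x_0+se:|s|\le r\}$, $|e|=1$, with $f\le1-\eta$ at both ends. Let $s_1,\dots,s_l$ be the zeros of $f-1$ on it. By (1) we have $|f(z)|\le\|f\|e^{|\operatorname{Im}z|^2}$. Hence the entire function
$$G(\zeta)=(f(x_0+\zeta e)-1)e^{\zeta^2/2}$$
satisfies
$$|G(\zeta)|\le2\|f\|e^{|\zeta|^2/2},\qquad|G(\pm r)|\ge\eta e^{r^2/2}.$$

Let $\rho=(1+\eta)r$. The Blaschke factors $\beta_j(\zeta)=\rho(\zeta-s_j)/(\rho^2-s_j\zeta)$ satisfy
$$|\beta_j(r)\beta_j(-r)|=\frac{\rho^2(r^2-s_j^2)}{\rho^4-s_j^2r^2}\le\frac{r^2}{\rho^2}.$$
The maximum principle for $G/\prod_j\beta_j$ on $|\zeta|\le\rho$, applied at both $r$ and $-r$, gives
$$\eta^2e^{r^2}\le4\|f\|^2e^{\rho^2}(r/\rho)^{2l}.$$
Since $x-1\le x\log x$ for $x\ge1$, it follows that
$$l\le(1+\eta)^2r^2+C_\eta\log n. \tag{11}$$

For $\theta\in\mathbb S^{N-1}$, let $E_\theta=\{s\in\mathbb R:f(s\theta)>1-\eta\}$, and denote its length by $|E_\theta|$. Put $r_n=n^{1/2-1/(4N)}$. Let $k_\theta$ be the number of components of $E_\theta$ that miss $[-r_n,r_n]$ and contain a zero of $f-1$. On each of them $f^2$ varies by at least $\eta$, so
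$$\eta k_\theta\le\int_{|s|\ge r_n}(f^2+|\nabla f|^2)(s\theta)\,ds.$$
By polar coordinates and Plancherel's theorem,
$$\int k_\theta\,d\theta\le C_\eta r_n^{1-N}\|f\|^2\le C_\eta n^{3/4}.$$
Thus $k_\theta\le n^{4/5}$ outside a set of directions of measure $o(1)$.

For such a direction, apply (11) to each of these $k_\theta$ components. Apply it also to the interval formed by $[-r_n,r_n]$ and the components of $E_\theta$ meeting it. Summing, we obtain
$$2n\le(1+\eta)^2\big(|E_\theta|/2+r_n\big)^2+C_\eta n^{4/5}\log n.$$
Hence $|E_\theta|/2\ge(1-o(1))\sqrt{2n}/(1+\eta)$.

Among sets of a given length, a centered interval minimizes the integral of $|s|^{N-1}$. Therefore
$$\operatorname{vol}\{f>1-\eta\}=\frac12\int_{\mathbb S^{N-1}}\int_{E_\theta}|s|^{N-1}ds\,d\theta\ge\frac{(1-o(1))(2\pi n)^{N/2}}{(1+\eta)^N\,\Gamma(1+N/2)}.$$
Finally, $p\le(2\pi)^{-N/2}$, so Plancherel's theorem gives
$$\|f\|^2\ge(2\pi)^{-N/2}\int f^2\ge(1-o(1))\frac{(1-\eta)^2}{(1+\eta)^N}\,\frac{n^{N/2}}{\Gamma(1+N/2)}.$$
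Since $\eta$ is arbitrary, the theorem follows from (2). ∎

### 5.5 Corollaries of the Main Results

The first corollary follows at once from Theorems 4.1 and 5.1 and Propositions 3.3 and 3.4.

**Corollary 5.7.** *Let $X$ be admissible.*

1. *Every tubular neighborhood of a closed connected submanifold of codimension at least $2$ has $\overline I\le\kappa_{2N-2}$.*
2. *If $N=3$, every handlebody has $\overline I\le\kappa_4$, and every connected shape is diffeomorphic to one with $\overline I\le\kappa_6$. For the Bargmann–Fock field, $\kappa_4=105/16$ and $\kappa_6=3003/256$.*
3. *If $N=3$ and $X$ is of class $b$, then $\underline I$ is unbounded over connected shapes.*
4. *If $N=2$ and $X$ is of class $b$, both costs of a shape $M$ are comparable to $\operatorname{depth}(M)^{2/b}$, whatever its number of holes.*

The second corollary locates the height at which a shape disappears from a large window. Recall that the maximum of the Bargmann–Fock field over $[0,T]^N$ is asymptotic to $\sqrt{2N\log T}$.

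**Corollary 5.8.** *Let $X$ be the Bargmann–Fock field, let $M$ be a shape of order $m$, and let $u=\alpha\sqrt{2N\log T}$ with $\alpha>0$ fixed. As $T\to\infty$, the probability that $A_u$ has a component of type $M$ inside $[0,T]^N$ tends to $1$ if $\alpha<\kappa_m^{-1/2}$, and to $0$ if $\alpha>Cm^{-N/4}$.*

*Proof.* The probability is at most $T^N\nu_M(u)$, so the second claim follows from Theorem 5.1.

For the first claim, take $f$ and $\tau$ from Lemma 4.3 with $\alpha^2\|f\|^2<1$. Write $X$ as the convolution of white noise with $(2/\pi)^{N/4}e^{-|t|^2}$. Let $X_T$ be obtained by smoothly cutting off this kernel between the radii $\frac12\log T$ and $\log T$. By the Sobolev inequality,
$$\mathbb E\|X-X_T\|_{C^1(B)}^2\le Ce^{-c\log^2T}. \tag{12}$$

Place at least $c(T/\log T)^N$ balls $x_j+B$ in the window, at mutual distances greater than $2\log T$. The events
$$\|X_T(x_j+\cdot)/u-f\|_{C^1(B)}<\tau/2$$
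are independent. By Lemma 2.2 and (12), each has probability at least $T^{-N\alpha^2\|f\|^2-o(1)}$. So one of them occurs with probability tending to $1$. By (12) and a union bound, with probability tending to $1$ the field $X$ then satisfies the same inequality with $\tau$ in place of $\tau/2$. Lemma 4.3 gives the required component. ∎

In $\mathbb R^3$, each fixed knot type thus appears with high probability at $39\%$ of the height of the global maximum, since $4/\sqrt{105}>0.39$.

## Appendix A. Proof of Proposition 3.3

*Part 1.* By the Schoenflies theorem, a finite system of disjoint circles in the plane is determined up to isotopy by its nesting. Realize it by round circles centered on the horizontal axis. The circles meeting a given vertical line are then nested, and each meets it twice. Hence $\operatorname{ord}(M)\le2\operatorname{depth}(M)$. The reverse inequality always holds.

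*Part 2.* Let $Y$ be the submanifold, and put $l=\lfloor(N-1)/(d-1)\rfloor+1$, so that $dl>N-1+l$. Say that a curve has contact at least $k$ with $Y$ at $s_0$ if its distance to $Y$ is $O(|s-s_0|^k)$. This condition defines a submanifold of codimension $dk$ in the space of $(k-1)$-jets of curves.

For $v=(v_0,\dots,v_{l-1})\in(\mathbb R^N)^l$, put
$$\Psi_v(y,s)=(y,s)+\sum_{r<l}v_rs^r.$$
Fix positive integers with $k_1+\dots+k_j=l$. Consider the set of $(v,y,s_1,\dots,s_j)$, with the $s_i$ distinct, such that $\Psi_v(y,\cdot)$ has contact at least $k_i$ with $Y$ at each $s_i$. By Hermite interpolation, the map from $v$ to the relevant jets is an affine isomorphism. The set is therefore a manifold of dimension
$$Nl+(N-1)+j-dl<Nl.$$
Its projection to the $v$-space has measure zero.

Choose a small $v$ outside these finitely many null sets. Then $\Psi_v$ embeds a large ball, and the preimage $Y'$ of $Y$ in that ball is isotopic to $Y$. Every vertical line has total contact at most $l-1$ with $Y'$.

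Let $\varrho$ be smooth, positive off $Y'$, equal to $\operatorname{dist}(\cdot,Y')^2$ near $Y'$, and equal to $1$ near infinity. It has at most $2(l-1)$ zeros on each vertical line. By Lemma 3.1 and compactness, so does $\varrho-\varepsilon$ for small $\varepsilon>0$. This function defines a tubular neighborhood of $Y'$.

*Part 3.* We treat a regular neighborhood of any finite graph. After an isotopy, the graph has a regular planar projection with only double crossings. Thicken it to a thin ribbon surface $F$ whose vertical projection is an immersion and is at most two-to-one. Let $\psi$ be a smooth function on $F$, positive in the interior and vanishing to first order on $\partial F$. For small $\varepsilon$, the set
$$V=\{x+se_3:\ x\in F,\ s^2\le\varepsilon\psi(x)\}$$
is a smooth regular neighborhood of the graph. Each sheet of $F$ contributes two intersections of $\partial V$ with a vertical line, so there are at most four.

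*Part 4.* Fox's re-embedding theorem [5] states that a connected domain in $\mathbb R^3$ is homeomorphic, and hence diffeomorphic, to the complement in $\mathbb S^3$ of an open regular neighborhood of a finite graph. Add to this graph an edge with a free end, and place that end at infinity.

The domain is then diffeomorphic to $\{|t|\le r\}\setminus\operatorname{int}V$ with its corner rounded. Here $r$ is large, $V$ is as in Part 3, and $V$ crosses the sphere $|t|=r$ transversally in one thin horizontal cylinder. By Lemma 3.2, $V$ has a defining function $P$ that is monic of degree $4$ in $s$. For small $\varepsilon>0$, the rounded domain is
$$\{t:\ |t|\le r,\ (r^2-|t|^2)P(t)\ge\varepsilon\}.$$
Its boundary is given by an equation of degree $6$ in $s$, so it meets each vertical line at most six times. ∎

## Appendix B. Proof of Proposition 3.4

We use the following consequence of a theorem of Myers [13] and the loop theorem. *A compact connected orientable $3$-manifold with no spherical boundary component contains a knot whose exterior has $\pi_1$-injective boundary components. If the manifold has non-empty boundary, it also contains a properly embedded arc with this property.*

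Put $W_0=\mathbb S^3$. Given $W_{j-1}$, let $V_j$ be a tubular neighborhood of such a knot in its interior. Remove from the solid torus $V_j$ an open tube around such an arc, and call the result $Y_j$, with corners rounded. Put
$$\Sigma_j=\partial Y_j,\qquad W_j=W_{j-1}\setminus\operatorname{int}Y_j.$$
The surface $\Sigma_j$ has genus two and is $\pi_1$-injective in $Y_j$.

The manifold $W_j$ is obtained from $W_{j-1}\setminus\operatorname{int}V_j$ by attaching a $1$-handle along $\partial V_j$. It is connected, and its fundamental group is the free product of the group of this knot exterior with $\mathbb Z$. Consequently,
$$\text{for }i<j,\quad\Sigma_i\text{ is }\pi_1\text{-injective in both }Y_i\text{ and }W_j. \tag{13}$$

Let $M$ be $W_n$ with an open ball removed from its interior, and place the center of this ball at infinity. Then $M$ is a connected domain in $\mathbb R^3$. Take a copy whose boundary meets every vertical line at most $m$ times, keeping the same notation. We must show that $m\ge2n$.

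By Lemma 3.1 and compactness, the bound $m$ survives small rotations. We may therefore assume that the coordinate $t_1$ is a Morse function on $\partial M$ with distinct critical values. Its regular level curves cut $\Sigma_1$ into discs, annuli and pairs of pants (see [4]). If all these curves were separating, $\Sigma_1$ would be a sphere. Hence some vertical plane $\Pi=\{t_1=\text{const}\}$, transverse to $\partial M$, contains a curve that is essential on $\Sigma_1$, meaning not null-homotopic there. Let $D_1\subset\Pi$ be the disc that it bounds.

Suppose that $2\le j\le n$ and that $D_{j-1}\subset\Pi$ is a disc bounded by an essential curve of $\Sigma_{j-1}$. Consider the curves of $D_{j-1}\cap(\Sigma_1\cup\dots\cup\Sigma_j)$ that are essential on their own surface. These include $\partial D_{j-1}$. Choose an innermost one, $\gamma$, and let $D_j$ be the disc that it bounds.

The component of $D_j\setminus(\Sigma_1\cup\dots\cup\Sigma_j)$ adjacent to $\gamma$ lies in one of the pieces $W_j,Y_1,\dots,Y_j$. Its other boundary curves are null-homotopic in the boundary of that piece. Thus $\gamma$ is null-homotopic in the piece. By (13), $\gamma$ cannot lie on $\Sigma_i$ with $i<j$. So $\gamma\subset\Sigma_j$, and $D_j$ lies in the interior of $D_{j-1}$.

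We obtain nested discs $D_1\supset\dots\supset D_n$ in $\Pi$, with disjoint boundaries on $\partial M$. A vertical line through an interior point of $D_n$ meets each of these boundaries at least twice. Hence $m\ge2n$. ∎
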